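# On Sharp Denial-of-Service Bounds for Nonlinear Sample-and-Hold Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much Denial-of-Service (DoS) a disturbance-free nonlinear loop with a hold actuator is guaranteed to tolerate. Suppose an ISS-Lyapunov function has decay rate $\lambda$ and satisfies a growth condition with constant $\mu\ge\lambda$. An event-based controller is then globally stabilizing whenever the DoS duty cycle, increased by the retransmission delays, is below $\lambda/\mu$. This more than doubles the 2014 bound of De Persis and Tesi. For each $\mu>\lambda$ we give a process on which every deterministic causal controller with the same retransmission delay fails above $\lambda/\mu$. The Lyapunov assumptions can be dropped by redesigning the feedback. For smooth processes with stabilizable linearization and attacks of bounded average frequency, any duty cycle below one is then tolerated locally under fast enough sampling. The same holds globally if the process is also forward complete and can be steered arbitrarily close to the origin in arbitrarily short time.

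## I. Introduction

Power grids, transportation networks and other large engineered systems close their feedback loops over digital channels. The input is then refreshed only at isolated instants, chosen by a clock or by an event-based rule [1], and a simple actuator keeps it constant in between.

An adversary who jams the channel forces the actuator to use an outdated input. Such *Denial-of-Service* (DoS) attacks need not obey a probabilistic law, so one asks for the largest fraction of time they may occupy before stability is lost.

For linear systems, De Persis and Tesi [2], [3] give stability conditions on the average duration and frequency of the attacks. In [4], with journal version [5], they consider nonlinear systems having an input-to-state stability (ISS) Lyapunov function with decay rate $\lambda$, subject to a growth condition with constant $\mu$. Let $\delta$ be the DoS duty cycle increased by the retransmission delays. The main theorem of [4] gives stability when
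$$\delta<\frac{c\lambda}{\lambda+2\mu},\tag{1}$$
where $c\in\,]0,1[$ is a triggering parameter. Output feedback is treated in [6], and a bound of the form (1) is obtained in [7] for finite-time stability. In [8], the authors give local conditions based on linearization. All these conditions are sufficient ones.

Optimal bounds are available for a different architecture. Feng and Tesi [9] reach $\delta<1$ for linear systems by running a predictor next to the actuator, and Shi, Feng and Ishii [10] reach the same bound for nonlinear systems. A predictor keeps changing the input during an attack, which a hold actuator cannot do. To our knowledge, the optimal bound in the setting of [4] has remained open.

The objective of this paper is to find that bound and to identify when it can be exceeded. We prove the following.

i) Condition (1) can be replaced by $\delta<\lambda/\mu$ (with $\mu\ge\lambda$). This holds under a weaker growth condition, and without the Lipschitz hypothesis on the ISS gain used in [4].

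ii) For $\mu>\lambda$ the value $\lambda/\mu$ is optimal. A single process satisfying the assumptions of [4] defeats every deterministic causal controller with the given retransmission delay as soon as $\delta>\lambda/\mu$.

iii) If the feedback is kept fixed and the Lyapunov function is $\|x\|^2$, the weakened growth condition is necessary for the ISS inequality to guarantee any positive duty cycle.

iv) For smooth processes with stabilizable linearization, a redesigned feedback with fast enough sampling tolerates any duty cycle below one, with no ISS or growth assumption. This result is local. It becomes global under forward completeness and a small-time steering property.

The paper is organized as follows. Section II describes the framework, and Section III collects the assumptions and preliminary estimates. Section IV contains the stability theorem, and Section V proves its optimality. Section VI deals with feedback design, and Section VII concludes. The remaining proofs are in the Appendix.

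## II. Framework and problem overview

Consider the process
$$\dot x=f(x,u),\tag{2}$$
with $f$ locally Lipschitz and $f(0,0)=0$. At times $0=t_0<t_1<\dots$ the sensor attempts to send an input value to the actuator. A DoS signal is a sequence of disjoint intervals $H_n=[h_n,h_n+\tau_n[$ with $h_n\ge0$ and $\tau_n>0$.

The attempt at $t_j$ *fails* if $t_j\in\bigcup_nH_n$ and *succeeds* otherwise. As in [4], the sensor learns the outcome at once. The actuator applies the last value received, and applies zero before the first success.

A *controller* is any deterministic causal rule that selects the attempt times and the transmitted values from the state history and the earlier outcomes. It makes finitely many attempts in each bounded interval. It has *retry time* $\Delta>0$ if $t_{j+1}-t_j\ge\Delta$ whenever $t_j$ fails.

The following definitions refer to a given class of DoS signals.

**Definition 1.** The closed loop is *globally asymptotically stable* if there is $\bar\beta\in\mathcal{KL}$ such that $\|x(t)\|\le\bar\beta(\|x(0)\|,t)$ for all $t\ge0$, all $x(0)$ and all signals in the class. □

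**Definition 2.** The closed loop has a *semi-global finite sampling rate* if for each $R>0$ there is $\varepsilon_R>0$ such that $t_{j+1}-t_j\ge\varepsilon_R$ for all $j$, all $\|x(0)\|\le R$ and all signals in the class. □

The problem is to obtain both properties for as large a class as possible.

## III. A preparatory analysis

### A. DoS attacks

Let $\Xi(t)=[0,t]\cap\bigcup_nH_n$, let $|\Xi(t)|$ be its measure, and let $N(t)$ be the number of attacks with $h_n\le t$.

**Assumption 1.** There are $\kappa,\eta\ge0$, $\tau>1$ and $\tau_D>0$ such that, for all $t\ge0$,
$$|\Xi(t)|\le\kappa+\frac t\tau,\qquad N(t)\le\eta+\frac t{\tau_D}.\qquad\square$$

These are the constraints of [3], imposed only on intervals that start at zero. Individual attacks can therefore be arbitrarily long. We set
$$\delta:=\frac1\tau+\frac\Delta{\tau_D}.$$

In [4] the frequency constraint is replaced by $\tau_n\ge\tau_*>0$. This implies $N(t)\le1+|\Xi(t)|/\tau_*$. That model is thus covered with $\tau_D=\tau\tau_*$, and then $\delta=(1+\Delta/\tau_*)/\tau$.

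### B. Sampling logic and preliminary estimates

**Assumption 2.** There are a locally Lipschitz feedback $k$ with $k(0)=0$, a $C^1$ function $V$, functions $\alpha_1,\alpha_2,\gamma_2\in\mathcal K_\infty$ and $\lambda>0$ such that, for all $x,e$,
$$\begin{gathered}\alpha_1(\|x\|)\le V(x)\le\alpha_2(\|x\|),\\ \nabla V(x)f(x,k(x+e))\le-\lambda V(x)+\gamma_2(\|e\|).\end{gathered}\tag{3}$$

**Assumption 3.** There is $\mu\ge\lambda$ such that $\gamma_2(2r)\le\mu\alpha_1(r)$ for all $r\ge0$. □

The growth condition in [4] is the stronger inequality $\gamma_2(4r)\le\mu\alpha_1(r)$. If either inequality holds with some $\mu<\lambda$, we take $\mu=\lambda$.

Fix $c\in\,]0,1[$ and $\theta,\Delta>0$. At time $t_j$ the sensor sends $k(x(t_j))$ and schedules the next attempt as follows.

a) If $t_j$ fails, then $t_{j+1}=t_j+\Delta$.

b) If $t_j$ succeeds, let $e(t)=x(t_j)-x(t)$. Then $t_{j+1}$ is the smaller of $t_j+\theta$ and the infimum of the times $t>t_j$ that violate
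$$\gamma_2(\|e(t)\|)\le(1-c)\lambda V(x(t)).\tag{4}$$

This is essentially the logic of [1], [4] with a timeout $\theta$. In case b), (3) and (4) give
$$\dot V\le-c\lambda V\quad\text{on }[t_j,t_{j+1}[.\tag{5}$$

During an outage, [4] bounds the growth rate of $V$ by $(1-c)\lambda+2\mu$. Starting the estimate at the last successful update gives a smaller rate.

**Lemma 1.** *Let Assumptions 2 and 3 hold. Suppose the constant input $k(y)$ is applied from time $s$ on, with $V(y)\le V(x(s))$. Then the solution exists for all $t\ge s$, and*
$$V(x(t))\le e^{(\mu-\lambda)(t-s)}V(x(s)).$$

To bound the sampling rate, [4] further assumes that $r\mapsto\alpha_1^{-1}\big(\gamma_2(4r)/((1-c)\lambda)\big)$ is locally Lipschitz. The next lemma needs no such hypothesis. For $S>0$, let $\mathcal X=\{x:V(x)\le S\}$. This set is compact, so there is $L>0$ with
$$\|f(x,k(y))\|\le L\max\{\|x\|,\|y\|\}\qquad(x,y\in\mathcal X).$$

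**Lemma 2.** *Let Assumptions 2 and 3 hold, and put $\sigma=2\big((1-c)\lambda/\mu\big)^{L/\lambda}$. If $t_j$ succeeds and $x(t_j)\in\mathcal X$, then*
$$t_{j+1}-t_j\ge\varepsilon(S):=\min\Big\{\theta,\ \frac1L\ln\Big(1+\frac\sigma{1+\sigma}\Big)\Big\}.$$

Both lemmas are proved in the Appendix.

## IV. Stability at a finite sampling rate

We can now state the stability result.

**Theorem 1.** *Let Assumptions 1–3 hold, and suppose*
$$\frac1\tau+\frac\Delta{\tau_D}<\frac\lambda\mu.\tag{6}$$
*Given $\beta\in\,]0,\lambda-\mu\delta[$, choose $c$ close enough to $1$ and $\theta$ small enough that $c\lambda-\mu(\delta+\theta/\tau_D)\ge\beta$. Then, under the logic a)–b), every solution satisfies*
$$V(x(t))\le\gamma e^{-\beta t}V(x(0))\qquad(t\ge0),\tag{7}$$
*where $\gamma=e^{\mu(\kappa+\eta(\Delta+\theta))}$. The closed loop is globally asymptotically stable. It has a semi-global finite sampling rate, with $\varepsilon_R=\min\{\Delta,\varepsilon(\gamma\alpha_2(R))\}$.*

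*Proof.* By Lemmas 1 and 2, the attempt times increase strictly and the solution exists on $[0,\sup_jt_j[$. Fix $t$ in this interval and cut $[0,t]$ at the successful attempts. Call a piece *bad* if it contains a failed attempt, and let $\Lambda(t)$ be the total length of the bad pieces.

In a bad piece, the first failure occurs at most $\theta$ after the piece begins. The rest of the piece is covered by intervals $[t_j,t_j+\Delta[$ with $t_j\le t$ failed. Each of these lies in some $[h_n,h_n+\tau_n+\Delta[$ with $h_n\le t$.

Failures in different pieces are separated by a success, so they belong to different attacks. Hence there are at most $N(t)$ bad pieces, and
$$\Lambda(t)\le|\Xi(t)|+(\Delta+\theta)N(t)\le\kappa+\eta(\Delta+\theta)+\Big(\delta+\frac\theta{\tau_D}\Big)t.$$

On a bad piece we apply Lemma 1, with $y$ equal to the state at the start of the piece, or $y=0$ before the first success. On the other pieces (5) holds. Therefore
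$$V(x(t))\le e^{-c\lambda(t-\Lambda(t))+(\mu-\lambda)\Lambda(t)}V(x(0))\le e^{-c\lambda t+\mu\Lambda(t)}V(x(0)).$$
This gives (7) on $[0,\sup_jt_j[$.

If $\|x(0)\|\le R$, it follows that $V\le\gamma\alpha_2(R)$ on that interval. Lemma 2 and rule a) give $t_{j+1}-t_j\ge\varepsilon_R$, so $\sup_jt_j=\infty$. Finally, (7) yields $\|x(t)\|\le\alpha_1^{-1}\big(\gamma e^{-\beta t}\alpha_2(\|x(0)\|)\big)$. □

**Remark 1.** In [4] the ratio $c\lambda/(\lambda+2\mu)$ is printed upside down in the condition on $\tau$. Inequality (1) is the condition under which the decay exponent given there is positive.

For the same $\mu\ge\lambda$, the right-hand side of (6) is $(2+\lambda/\mu)/c$ times that of (1). If $\alpha_1$ and $\gamma_2$ are quadratic, replacing $4r$ by $2r$ also divides the best growth constant by four. The overall gain then exceeds eight, provided the new constant is still at least $\lambda$. □

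## V. Optimality of the bound

### A. Arbitrary controllers

Let $\mu>\lambda>0$, and let $J$ be the rotation of the plane by $\pi/2$. Put $g(s)=(1+s)\ln(1+s)/s$, with $g(0)=1$. Consider the real-analytic process
$$\dot x=Jx-\frac\lambda2g(\|x\|^2)\,x+\frac\mu2\ln\Big(1+\frac{\|u-x\|^2}{16}\Big)x,\qquad x,u\in\mathbb R^2.\tag{8}$$
The function $V(x)=\ln(1+\|x\|^2)$ satisfies
$$\dot V=-\lambda V+\mu(1-e^{-V})\ln\Big(1+\frac{\|u-x\|^2}{16}\Big).\tag{9}$$
Thus Assumption 2 holds with
$$k(x)=x,\qquad\alpha_1(r)=\alpha_2(r)=\ln(1+r^2),\qquad\gamma_2(r)=\mu\ln(1+r^2/16).$$
Moreover $\gamma_2(4r)=\mu\alpha_1(r)$, so the growth condition of [4] holds as well. By (9), every input gives
$$\dot V\ge-\lambda V.\tag{10}$$

Now let $u$ be constant. A nonzero solution of (8) rotates at unit angular speed. Measuring its distance from a line through $0$ and $u$, we get $\|u-x(t)\|\ge\|x(t)\|\,|\sin(t-t_*)|$ for some $t_*$.

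For $a\in[0,1]$ we have $1+a\|x\|^2\ge a(1+\|x\|^2)$. Using this in (9) with $a=\sin^2(t-t_*)/16$, together with $Ve^{-V}\le1$, we find that almost everywhere
$$\dot V\ge(\mu-\lambda)V-\mu\,\chi(t-t_*),\qquad\chi(s):=1+\ln\frac{16}{\sin^2s}.$$
The function $\chi$ is positive, $\pi$-periodic and locally integrable. Hence, whenever the input is constant on $[s,t[$,
$$V(x(t))\ge e^{(\mu-\lambda)(t-s)}\big(V(x(s))-C\big),\qquad C:=\frac{\mu\int_0^\pi\chi}{1-e^{-(\mu-\lambda)\pi}}.\tag{11}$$

The constant $C$ does not depend on the held value. Far from the origin, every held input therefore produces the growth rate of Lemma 1. This leads to the following result.

**Theorem 2.** *Consider (8), with any $\tau>1$ and $\tau_D,\Delta>0$. Call a DoS signal admissible if it satisfies Assumption 1 with $\kappa=\eta=0$.*

*i) If $\delta>\lambda/\mu$, there is $R>0$ with the following property. For every controller with retry time $\Delta$ and every $\|x(0)\|\ge R$, some admissible signal makes the solution unbounded.*

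*ii) If $\delta\le\lambda/\mu$ and $\beta>\lambda-\mu\delta$, no controller with retry time $\Delta$ achieves (7) for all $x(0)$ and all admissible signals, whatever the constant $\gamma$.*

*Proof.* Fix $0<d<\min\{\delta,1\}$ and $P\ge\tau_D$, and let $m=\lfloor P/\tau_D\rfloor$. The attacker blocks every attempt in the windows
$$W_i=[(i+1-d)P,(i+1)P[,\qquad i\ge1.$$
At each of the first $m-1$ attempts in $W_i$, it starts an attack of length $\min\{\Delta,1/m\}$, truncated at the end of $W_i$. If there is an $m$-th attempt, it jams from that moment to the end of $W_i$.

The $m$-th attempt comes at least $(m-1)\Delta$ after the window opens. Each window thus contains at most $m\le P/\tau_D$ attacks, of total length at most
$$1+\max\{0,\ dP-(m-1)\Delta\}.$$
Divided by $P$, this tends to $\max\{0,d-\Delta/\tau_D\}<1/\tau$ as $P\to\infty$. Fix $P$ so large that the total length is at most $P/\tau$. At most $t/P$ windows have opened by time $t$, so the signal is admissible.

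The input is constant on each $W_i$. Let $v_i=V(x(iP))$. Using (11) on the windows and (10) elsewhere, we obtain
$$v_1\ge e^{-\lambda P}v_0,\qquad v_{i+1}\ge qv_i-C'\quad(i\ge1),\tag{12}$$
where $q=e^{(\mu d-\lambda)P}$ and $C'=Ce^{(\mu-\lambda)dP}$.

For i), take $d>\lambda/\mu$. Then $q>1$, and $v_i\to\infty$ whenever $e^{-\lambda P}v_0>C'/(q-1)$.

For ii), take $d$ so close to $\delta$ that $q>e^{-\beta P}$. Suppose (7) holds. For fixed $i$, iterate (12), divide by $v_0$ and let $v_0\to\infty$. This gives $q^{i-1}e^{-\lambda P}\le\gamma e^{-\beta iP}$, which is false for large $i$. □

**Remark 2.** If $1/\tau>\lambda/\mu$, one may take $d=1/\tau$ and jam the whole of each $W_i$. This attack is fixed in advance and works with no restriction on the retry time. For large $P$ it also meets any lower bound $\tau_n\ge\tau_*$, so it belongs to the class considered in [4]. □

### B. Necessity of the growth condition

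The Lyapunov function of (8) grows logarithmically. When only the sampling logic is free, the bound on the duty cycle is also exact for $V(x)=\|x\|^2$, whatever the ISS gain.

**Theorem 3.** *Let $\lambda>0$, $\gamma_2\in\mathcal K_\infty$ and*
$$\mu_*:=\sup_{r>0}\frac{\gamma_2(2r)}{r^2}\in\,]0,\infty].$$
*Let $\tau>1$ satisfy $1/\tau>\lambda/\mu_*$. Then there are a smooth planar process, a periodic DoS signal of duty cycle $1/\tau$ and a number $r_0>0$ such that:*

*i) Assumption 2 holds with the given $\lambda$ and $\gamma_2$, and with $k(x)=x$, $V(x)=\|x\|^2$, $\alpha_1(r)=\alpha_2(r)=r^2$;*

*ii) for every controller that transmits $k(x(t_j))$, $\|x(0)\|\ge r_0$ implies $\|x(t)\|\ge r_0/2$ for all $t\ge0$.*

The proof is in the Appendix.

**Remark 3.** By Theorems 1 and 3, the supremum of the duty cycles that these ISS data guarantee, with $\Delta$ chosen small relative to $\tau_D$, is $\min\{1,\lambda/\mu_*\}$. It is zero exactly when Assumption 3 fails. Removing the growth condition, a question raised in [4], thus requires a different feedback or more information on the process if a positive duty cycle is to be tolerated. □

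## VI. Resilience through feedback design

We now drop Assumptions 2 and 3, take $f$ smooth, and keep the hold actuator. Choose linear coordinates $x=(z,y)$ in which the linearization at the origin is
$$\dot z=A_sz+B_su,\qquad\dot y=A_uy+B_uu.$$
Here $A_s$ is Hurwitz and the eigenvalues of $A_u$ have nonnegative real part. Put $\Phi=e^{A_u\Delta}$ and $\Gamma=\int_0^\Delta e^{A_us}B_u\,ds$.

**Assumption 4.** The pair $(\Phi,\Gamma)$ is controllable. □

Let $\nu\le\dim y$ be the least integer for which $[\Gamma,\dots,\Phi^{\nu-1}\Gamma]$ has full row rank, with $\nu=0$ if $y$ is absent. We use three classical facts.

- If the linearization is stabilizable, Assumption 4 holds for all sufficiently small $\Delta$ [11].
- Under Assumption 4, the Brunovský form provides a deadbeat gain $K$ with $(\Phi+\Gamma K)^\nu=0$ [11].
- Near the origin, $\dot x=f(x,0)$ has a locally invariant stable manifold $y=\psi(z)$, with $\psi$ of class $C^1$, $\psi(0)=0$ and $D\psi(0)=0$ [12].

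Define the static feedback
$$k_0(x)=K\big(y-\psi(z)\big),\tag{13}$$
with $k_0=0$ if $y$ is absent.

For linear systems, redesigning the gain to tolerate a prescribed duty cycle is suggested in [2, Remark 5], and deadbeat gains are used against DoS in [13]. The additional ingredient in (13) is $\psi$. Once the state is on the stable manifold and the held input is zero, further attacks have no effect.

**Theorem 4.** *i) Let $f$ be smooth, let Assumptions 1 and 4 hold, and suppose*
$$\frac1\tau+\frac{(\nu+1)\Delta}{\tau_D}<1.\tag{14}$$
*If $k_0(x(t_j))$ is sent at the times $t_j=j\Delta$, there are $r,M,\beta>0$ such that $\|x(t)\|\le Me^{-\beta t}\|x(0)\|$ for all $t\ge0$ and $\|x(0)\|<r$. These constants depend on the DoS signal only through $\kappa,\eta,\tau,\tau_D$.*

*ii) Suppose $\nu\ge1$, $\tau>1$ and $\tau_D,\Delta>0$ violate (14). Then there are a linear process satisfying Assumption 4 with index $\nu$, and a DoS signal satisfying Assumption 1 with $\kappa=2(\nu+1)\Delta$ and $\eta=2$, with the following property. For $x(0)$ outside a proper subspace, no controller that transmits only at multiples of $\Delta$ achieves $x(t)\to0$.*

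A steering phase makes the result global.

**Assumption 5.** Solutions of (2) under constant inputs exist for all $t\ge0$. Moreover, there is $\ell>0$ such that every state can be steered in time $\ell$ into any prescribed neighborhood of the origin by a piecewise constant input. □

**Theorem 5.** *Let $f$ be smooth, let Assumptions 1, 4 and 5 hold, and suppose*
$$\frac1\tau+\frac{\max\{(\nu+1)\Delta,\ \ell+\Delta\}}{\tau_D}<1.\tag{15}$$
*Then there is a controller with retry time $\Delta$, depending on $\kappa,\eta,\tau,\tau_D$, for which the closed loop is globally asymptotically stable and has a semi-global finite sampling rate.*

Both theorems are proved in the Appendix.

**Remark 4.** Let the linearization be stabilizable, and let $\tau>1$ and $\tau_D>0$ be arbitrary. Then Theorem 4 i) applies for all small $\Delta$. So does Theorem 5 if $\ell$ can be taken arbitrarily small.

The latter case includes every forward complete process that is globally feedback equivalent to a controllable linear system, with the equilibrium preserved. Such a process can be steered to the origin in any time by a continuous input, and this input can be approximated uniformly by piecewise constant ones.

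The steering requirement cannot simply be omitted. Process (8) has a Hurwitz linearization and is complete under constant inputs, yet its global threshold is $\lambda/\mu$. □

## VII. Conclusions

For nonlinear loops with a hold actuator, an ISS-Lyapunov function with constants $\lambda<\mu$ guarantees stabilization for $\delta<\lambda/\mu$, and for no $\delta>\lambda/\mu$. The supremum of the guaranteed decay rates of $V$ is $\lambda-\mu\delta$. Under the structural conditions of Section VI, a redesigned feedback with fast enough sampling raises the tolerable duty cycle to any value below one, without a predictor at the actuator.

The optimality statements are worst-case statements, and a particular process may tolerate more. At $\delta=\lambda/\mu$ we have excluded a guaranteed exponential decay of $V$, but not slower convergence.

All results concern exact state measurements and no disturbances, and (13) uses the stable manifold of the model. Robustness to model errors and the extension to output feedback are left for future work.

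## VIII. Appendix

**Proof of Lemma 1.** Let $v=V(x(s))$. Whenever $V(x)\ge v$, we have
$$\gamma_2(\|y-x\|)\le\gamma_2\big(2\max\{\|x\|,\|y\|\}\big)\le\mu\max\{V(x),V(y)\}=\mu V(x),$$
and hence $\dot V\le(\mu-\lambda)V$ by (3).

If $V(x(t))\le v$, the claim holds because $\mu\ge\lambda$. Otherwise, integrate the differential inequality from the last time in $[s,t]$ at which $V=v$. Since $V$ is proper, the resulting bound also excludes finite escape. ∎

**Proof of Lemma 2.** Take $x\in\mathcal X$, and let $\xi$ solve $\dot\xi=f(\xi,k(\xi))$ with $\xi(0)=x$. By (3), $V(\xi(s))\le e^{-\lambda s}V(x)$. So $\xi$ stays in $\mathcal X$, and therefore $\|\xi(s)\|\ge e^{-Ls}\|x\|$. Assumption 3 now gives
$$\gamma_2(2e^{-Ls}\|x\|)\le\mu\alpha_1(\|\xi(s)\|)\le\mu e^{-\lambda s}V(x).$$
Choosing $s>0$ with $\mu e^{-\lambda s}=(1-c)\lambda$, we get
$$\gamma_2(\sigma\|x\|)\le(1-c)\lambda V(x)\qquad(x\in\mathcal X).\tag{16}$$

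The rest is the standard argument of [1]. If $x(t_j)=0$, the state stays at zero and $t_{j+1}=t_j+\theta$. Otherwise, (5) keeps the state in $\mathcal X$ on $[t_j,t_{j+1}]$. There $\|\dot e\|\le L(\|x(t_j)\|+\|e\|)$, and so
$$\|e(t)\|\le\big(e^{L(t-t_j)}-1\big)\|x(t_j)\|.$$

Suppose $t_{j+1}-t_j<\varepsilon(S)$. At $t_{j+1}$ we then have $(1+\sigma)\|e\|<\sigma\|x(t_j)\|\le\sigma(\|x\|+\|e\|)$, hence $\|e\|<\sigma\|x\|$. By (16), inequality (4) is strict at $t_{j+1}$. By continuity it would remain true slightly longer, contradicting the definition of $t_{j+1}$. ∎

**Proof of Theorem 3.** Choose $r_0$ and $\mu'$ with $\lambda\tau<\mu'<\gamma_2(2r_0)/r_0^2$. For nonzero $x,u\in\mathbb R^2$, let $\varphi\in\,]-\pi,\pi]$ be the oriented angle from $-u$ to $x$. Define
$$U_\epsilon=\big\{(x,u):\ \big|\|x\|-r_0\big|\le\epsilon,\ \ \|u\|\ge r_0-\epsilon,\ \ |\varphi|\le\epsilon\big\}.$$
For small $\epsilon$, on $U_{2\epsilon}$ we have
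$$\|u-x\|\ge\|x\|+\|u\|\cos\varphi\ge(r_0-2\epsilon)(1+\cos2\epsilon).$$
We can therefore fix $\epsilon<\min\{r_0,1\}/4$ such that $\mu'\|x\|^2\le\gamma_2(\|u-x\|)$ on $U_{2\epsilon}$.

Take a smooth $b:\mathbb R^4\to[0,\mu']$ that equals $\mu'$ on $U_\epsilon$ and vanishes outside $U_{2\epsilon}$. Take a smooth bounded $a:\mathbb R^4\to\mathbb R$ that equals $1-\cos\varphi$ when $\|x\|,\|u\|\ge r_0-\epsilon$. The process is
$$\dot x=\Omega\,a(x,u)Jx+\tfrac12\big(b(x,u)-\lambda\big)x,$$
with $\Omega>0$ chosen below. Since $\dot V=(b-\lambda)V$, claim i) holds.

The derivative of $\ln\|x\|$ has modulus at most $\mu'/2$. So there is $P>0$, independent of $\Omega$, with the following property: if $\|x\|=r_0$ somewhere in an interval of length $P$, then $\big|\|x\|-r_0\big|\le\epsilon$ throughout that interval. Choose $\Omega$ so large that
$$T_\Omega:=\frac{2\pi}{\Omega(1-\cos\epsilon)}\quad\text{satisfies}\quad\mu'\Big(\frac P\tau-T_\Omega\Big)\ge\lambda P.$$
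The attacks are the intervals $[(i+1-1/\tau)P,(i+1)P[$, $i\ge0$.

We show by induction that $\|x(iP)\|\ge r_0$ and that $\|x\|\ge r_0-\epsilon$ on $[0,iP]$. This holds for $i=0$. Assume it for some $i$. If $\|x\|>r_0$ on all of $[iP,(i+1)P]$, it also holds for $i+1$.

Otherwise $\|x\|$ takes the value $r_0$ in this period, and so stays within $\epsilon$ of $r_0$ throughout the period. The attempt $t_0=0$ succeeds, so every held input is a past state and has norm at least $r_0-\epsilon$.

During the attack $u$ is constant, and the angle obeys $\dot\varphi=\Omega(1-\cos\varphi)$ on the circle. It moves in one direction and cannot cross $0$, so it spends a time at most $T_\Omega$ in $\{|\varphi|>\epsilon\}$. For the rest of the attack, $b=\mu'$. Over the period, $\ln V$ thus changes by at least $-\lambda P+\mu'(P/\tau-T_\Omega)\ge0$. This completes the induction and proves ii). ∎

The remaining proofs use the following count.

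**Lemma 3.** *Under Assumption 1, for every $T>0$ the interval $[0,t[$ contains at least*
$$\frac1T\Big[\Big(1-\frac1\tau-\frac T{\tau_D}\Big)t-\kappa\Big]-\eta-1$$
*disjoint DoS-free intervals of the form $[a,a+T[$.*

*Proof.* The set $[0,t[\,\setminus\,\Xi(t)$ is a union of at most $N(t)+1$ disjoint intervals, each closed on the left and open on the right. One of length $d$ contains at least $d/T-1$ disjoint intervals of the required form. Sum over these intervals and apply Assumption 1. ∎

**Proof of Theorem 4.** *Part i).* At time $j\Delta$, let $w_j=y_j-\psi(z_j)$. Let $v_j$ be the input held just before that time, with $v_0=0$, and put $\zeta_j=(w_j,v_j)$.

The pair $(z_j,\zeta_j)$ evolves by one of two maps, according to whether the attempt succeeds or fails. Both maps are $C^1$ near the origin. Both preserve $\{\zeta=0\}$ there, by invariance of the stable manifold. Integrating their derivatives along the segment from $(z,0)$ to $(z,\zeta)$ gives
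$$\zeta_{j+1}=G_{\rm s}(z_j,\zeta_j)\zeta_j\quad\text{or}\quad\zeta_{j+1}=G_{\rm f}(z_j,\zeta_j)\zeta_j,$$
respectively. The matrix functions are continuous, and since $D\psi(0)=0$,
$$G_{\rm s}(0,0)=\begin{bmatrix}\Phi+\Gamma K&0\\K&0\end{bmatrix},\qquad G_{\rm f}(0,0)=\begin{bmatrix}\Phi&\Gamma\\0&I\end{bmatrix}.$$
Note that $G_{\rm s}(0,0)^{\nu+1}=0$.

Use for $z$ a norm in which $e^{A_s\Delta}$ is a strict contraction. There are then a neighborhood $\mathcal N$ of the origin and constants $M_0\ge1$, $C_0>0$, $\varrho\in\,]1/2,1[$ such that, for $(z_j,\zeta_j)\in\mathcal N$,
$$\|G_{\rm s}\|,\|G_{\rm f}\|\le M_0,\qquad\|z_{j+1}\|\le\varrho\|z_j\|+C_0\|\zeta_j\|.\tag{17}$$

Apply Lemma 3 with $T=(\nu+1)\Delta$. By (14), there are $p,p_0>0$ such that the first $j$ attempts contain at least $pj-p_0$ disjoint runs of $\nu+1$ consecutive successes. Choose $\epsilon\in\,]0,1[$ with $M_0\epsilon^p\le1/2$. Shrink $\mathcal N$ so that every product of $\nu+1$ values of $G_{\rm s}$ on $\mathcal N$ has norm at most $\epsilon$.

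If the iterates of index less than $j$ lie in $\mathcal N$, then
$$\|\zeta_j\|\le M_0^j\,\epsilon^{pj-p_0}\|\zeta_0\|\le\epsilon^{-p_0}2^{-j}\|\zeta_0\|.$$
Together with (17), this gives $\|z_j\|+\|\zeta_j\|\le C_1\varrho^j\|x(0)\|$, with $C_1$ independent of $j$ and of the DoS signal. For small $\|x(0)\|$, induction shows that all iterates lie in $\mathcal N$, so the bound holds for every $j$.

Between samples the input is $Kw_j$ or $v_j$. Gronwall's inequality over intervals of length $\Delta$ extends the exponential bound to all $t$, after decreasing $r$ if necessary.

*Part ii).* We use a resonance between the process and the loss pattern; see [14] for the general study of controllability under packet losses. Let $P=(\nu+1)\Delta$ and $\omega_l=2\pi l/P$. Consider
$$\dot x_l=\mathrm i\omega_lx_l+u,\qquad l=1,\dots,\nu,\qquad x_l,u\in\mathbb C,$$
as a real system with $2\nu$ states and two inputs. In complex form, $\Phi$ is diagonal with distinct entries and $\Gamma$ has no zero entry. By the Vandermonde determinant, $[\Gamma,\dots,\Phi^{\nu-1}\Gamma]$ is invertible, so the index is $\nu$.

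Put $D(t)=\sum_{l=0}^\nu e^{-\mathrm i\omega_lt}$ and
$$I(t)=\sum_{l=1}^\nu\mathrm i\omega_le^{-\mathrm i\omega_lt}x_l(t)+D(t)u(t).$$
Differentiation shows that $I$ is constant while $u$ is constant. Moreover $D(j\Delta)=0$ unless $j\Delta$ is a multiple of $P$.

Suppose all multiples of $P$, including $0$, are jammed. Then no update changes $I$, and $I\equiv\sum_l\mathrm i\omega_lx_l(0)$. Evaluating $I$ at the other sampling times shows that $x(t)\not\to0$ unless this sum vanishes.

It remains to jam these instants within the budget. Call $m\ge0$ *full* if $\lfloor(m+1)/\tau\rfloor>\lfloor m/\tau\rfloor$. Jam $[mP,(m+1)P[$ if $m$ is full, and $[mP,mP+2^{-m-1}P[$ otherwise. Merge adjacent intervals. For $t\in[mP,(m+1)P[$,
$$|\Xi(t)|\le\frac{(m+1)P}\tau+P\le2P+\frac t\tau,$$
$$N(t)=1+m-\Big\lfloor\frac m\tau\Big\rfloor\le2+m\Big(1-\frac1\tau\Big)\le2+\frac t{\tau_D}.$$
The last step uses $1-1/\tau\le P/\tau_D$, which is the negation of (14). ∎

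**Proof of Theorem 5.** By (15) and Lemma 3, there is $T_0$ such that $[0,T_0[$ contains a DoS-free interval $[a,a+\ell+\Delta[$ for every signal in the class. Seen from a successful attempt at a time at most $T_0$, the remaining signal satisfies Assumption 1 with offsets $\kappa+T_0/\tau$ and $\eta+T_0/\tau_D$. Let $r,M,\beta$ be given by Theorem 4 i) for these offsets.

*The controller.* A *plan* for $x$ is a piecewise constant input on $[0,\ell[$ that steers $x$ into the open ball of radius $r$ at time $\ell$. By continuous dependence, it is also a plan for all nearby states. Covering each compact shell $\{i\le\|x\|\le i+1\}$ by finitely many such neighborhoods, we assign a plan to every state in such a way that only finitely many plans are used on each bounded set.

If $\|x(0)\|<r$, the controller uses the periodic law of Theorem 4 from the start. Otherwise it starts the plan for the current state. It sends each input value when that value is due, and it sends $k_0(x)$ at the end of the plan. If any of these attempts fails, it abandons the plan and starts again $\Delta$ later, with the plan for the state at that time. If all succeed, it continues forever with the periodic law, whose first sample is the last of these attempts.

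*Some plan is completed by $T_0$.* Suppose none is completed before $a$. If a plan is in progress at $a$, its remaining attempts lie in $[a,a+\ell]$ and succeed. If not, a plan starts in $[a,a+\Delta[$, and all its attempts succeed. So some plan is completed at a time $s\le T_0$. Theorem 4 i) then gives
$$\|x(t)\|\le Mre^{-\beta(t-s)}\qquad(t\ge s).$$

*Bounds before $s$.* Divide $[0,s]$ into stages, starting a new stage whenever the first packet of a plan is delivered. Between two such deliveries there is a failure, and failures separated by a success belong to different attacks. Hence there are at most $\eta+T_0/\tau_D+2$ stages.

In each stage the input is either zero, or an initial part of a plan followed by a hold of length at most $T_0$. If a stage starts in a bounded set, only finitely many plans can occur. The flows of their constant input values are forward complete and continuous, so the states reached during the stage form a bounded set.

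By induction on the stages, there is a nondecreasing function $Q$, independent of the DoS signal, such that $\|x(t)\|\le Q(\|x(0)\|)$ on $[0,s]$. In particular, only finitely many plans occur for $\|x(0)\|\le R$. This gives the semi-global finite sampling rate.

Finally, choose $\alpha\in\mathcal K_\infty$ with $\alpha(\rho)\ge M\rho$ for $\rho<r$, and $\alpha(\rho)\ge e^{\beta T_0}\max\{Q(\rho),Mr\}$ for $\rho\ge r$. Then $\|x(t)\|\le\alpha(\|x(0)\|)e^{-\beta t}$ for all $t\ge0$. ∎
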